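# Family-Specific Minimax Rates for the Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bi, Qu, Wang, and Shen (2017) bounded the Hellinger error of their latent factor model by a single rate, with a logarithmic factor, for all rating families satisfying a Lipschitz condition. We replace it by a rate that depends on the family. We assume bounded factors, the same Lipschitz condition, and $|\Omega|\le nm$ ratings sampled uniformly from $n$ users and $m$ items. A sieve estimator then attains the rate of a regression for one user with known item factors. If the chi-square divergence within the family is bounded by a multiple of the squared Hellinger distance, this rate is minimax for that family. Let $\tau=|\Omega|/(n+m)$ and fix the rank. The minimax squared error is of order $1/\tau$ for every nonconstant analytic family, identifiable or not. It is at most of order $(\log\log\tau)/\tau$ for Gevrey families and $(\log\tau)/\tau$ in general. For rank at least two, explicit Gaussian families attain both bounds. The estimator is not computationally efficient.

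**KEYWORDS:** Hellinger distance; Latent factor model; Local entropy; Minimax rate; Sieve estimation

## 1. Introduction

A latent factor recommender system has two components. A low-rank matrix records preferences, and a family of distributions turns a preference into a rating. The family need not be regular. Ratings may saturate at an end of the scale, and different preferences may produce the same response.

Theorem 1 of Bi et al. (2017) allows such behavior, because it only asks that the root density be Lipschitz in the preference. With $K$ latent factors, it gives the squared Hellinger rate

$$\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{\sqrt{nmK}}.\tag{1}$$

Related bounds for general likelihoods, also with logarithms, appear in Zhu et al. (2016) and Soni et al. (2016).

Sharper results are known for particular families. Chen and Li (2022) obtained a rate without a logarithm for canonical exponential families, and Liu and Weng (2024) did so for additive noise. Huang and Gu (2026) analyzed gradient descent for exponential families, up to logarithms. In these models the preference is identifiable and the loss is locally quadratic. For nonlinear analytic models, the spectral bound of Xu (2018) carries a power of a logarithm. For block models, Gao et al. (2016) showed that the logarithm of the number of clusters is unavoidable. To our knowledge, the minimax rate for a general family under the condition of Bi et al. (2017) has not been determined.

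This article makes two contributions, both for bounded factors and uniform sampling. First, we bound the error by the local entropy of a $K$-dimensional regression. This needs only the Lipschitz condition, and the bound is never of larger order than (1) once $|\Omega|\ge2K(n+m)$. When the chi-square divergence is comparable to the squared Hellinger distance, we prove a matching lower bound for each family.

Second, we bound that entropy through the degree of the polynomials needed to describe the family. For fixed $K$, the logarithm in (1) disappears for all analytic families and becomes at most an iterated logarithm for Gevrey families. For $K\ge2$, a full logarithm is needed for Gaussian ratings whose mean has a floor.

Local entropy is a classical route to minimax rates (Le Cam 1973; Yang and Barron 1999; Birgé 2006), and Zhivotovskiy and Hanneke (2018) used its worst case over designs in classification. The new step here is the reduction from a model with two unknown factor matrices to a regression with one unknown vector.

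Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

## 2. Background and Model Framework

### 2.1. Background

In the group-specific model, the rating of item $i$ by user $u$ has density $f(\cdot\mid\theta_{ui})$ with respect to a measure $\nu$, where

$$\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}).$$

Here $\mathbf p_u,\mathbf q_i\in\mathbb R^K$ are individual effects and $\mathbf s_v,\mathbf t_j\in\mathbb R^K$ are group effects. The vector $\boldsymbol\gamma$ of all effects satisfies $\|\boldsymbol\gamma\|_\infty\le L$. The Hellinger distances for one entry and for a matrix are

$$h^2(s,t)=\int\{f^{1/2}(r\mid s)-f^{1/2}(r\mid t)\}^2d\nu(r),\qquad h^2(\Theta,\tilde\Theta)=\frac1{nm}\sum_{u,i}h^2(\theta_{ui},\tilde\theta_{ui}).$$

Bi et al. (2017) impose a pointwise Lipschitz condition on $f^{1/2}$ with constant $\bar G$, and deduce that $h(s,t)$ is Lipschitz. We use only this consequence.

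### 2.2. Model Framework

Let $\mathcal A=[-2L,2L]^K$ and $I=[-4KL^2,4KL^2]$. Our parameter space is

$$\mathcal M=\{\mathbf A\mathbf B':\ \text{the rows }a_1,\dots,a_n\text{ of }\mathbf A\text{ and }b_1,\dots,b_m\text{ of }\mathbf B\text{ lie in }\mathcal A\}.$$

It contains the group-specific model for every assignment of groups. Conversely, each member of $\mathcal M$ arises from a $\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|_\infty\le2L$.

The loss averages over all pairs, so a sampling design must be specified. We observe independent triples $(u_l,i_l,r_l)$ for $l=1,\dots,|\Omega|$, where $1\le|\Omega|\le nm$. Each pair $(u_l,i_l)$ is uniform, and $r_l\sim f(\cdot\mid\theta_{u_li_l})$. The family $f$ is known. Put

$$\tau=\frac{|\Omega|}{n+m},\qquad \ell=K\log(e+4\bar GKL^2\sqrt\tau),\qquad \Delta=\max_{s,t\in I}h(s,t).$$

Then $\tau\le\min(n,m)$, $\ell\ge1$, and $\Delta\le\sqrt2$. The minimax risk is $\mathcal R=\inf\sup_{\Theta\in\mathcal M}Eh^2(\hat\Theta,\Theta)$. Our lower bounds also allow arbitrary estimates of the $nm$ densities.

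## 3. The General Method

### 3.1. Parameter Estimation

A *design* is a finitely supported probability measure $\xi$ on $\mathcal A$. It defines a pseudometric on the factors of one user:

$$d_\xi^2(z,\tilde z)=\int h^2(z'b,\tilde z'b)\,d\xi(b).$$

Let $\mathcal E(\delta)$ be the logarithm of the largest $J$ for which there are a design $\xi$, a radius $\rho\ge\delta$, and points $z_1,\dots,z_J\in\mathcal A$ with

$$\rho\le d_\xi(z_j,z_k)\le4\rho\qquad(j\ne k).\tag{2}$$

The function $\mathcal E$ is nonincreasing and does not involve $n$, $m$, or $|\Omega|$. Define

$$\epsilon_*=\inf\{\delta>0:\ 1+\mathcal E(\delta)\le\tau\delta^2\}.$$

By monotonicity,

$$1/\tau\le\epsilon_*^2\le\{1+\mathcal E(\tau^{-1/2})\}/\tau.\tag{3}$$

For $v>0$, cut each side of $\mathcal A$ into $\lceil4\bar GKL^2/v\rceil$ equal parts, and let $\mathcal G(v)$ be the set of centers of the resulting cubes. If $\bar a$ is the center of the cube containing $a$, then

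$$\bar G\,|(a-\bar a)'b|\le v\quad\text{for all }b\in\mathcal A.\tag{4}$$

Write $\mathcal G=\mathcal G(\tau^{-1/2})$, so that $|\mathcal G|\le e^\ell$. Let $\mathcal M_0\subset\mathcal M$ consist of the matrices whose factors all lie in $\mathcal G$.

### 3.2. Algorithm

We use the testing estimator of Birgé (2006), with the statistic of Baraud and Birgé (2018).

**Algorithm 1.** Estimation at resolution $\delta$

1. *(Sieve)* Choose a maximal subset $\mathcal N\subset\mathcal M_0$ whose pairwise distances exceed $14\delta$.
2. *(Tests)* For $\Theta_1,\Theta_2\in\mathcal N$, let $f_{1l}$ and $f_{2l}$ be the densities they assign to the $l$th rating. Say that $\Theta_2$ *challenges* $\Theta_1$ if, with $0/0=0$,
$$\sum_l\frac{f_{2l}^{1/2}-f_{1l}^{1/2}}{f_{2l}^{1/2}+f_{1l}^{1/2}}\ge0.$$
3. *(Selection)* Let $W(\Theta_1)$ be the largest distance from $\Theta_1$ to a challenger. Return a minimizer $\hat\Theta$ of $W$.

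### 3.3. Implementation

Steps 2 and 3 may be replaced by minimizing, over $\mathcal N$, the negative log-likelihood plus any penalty with values in $[0,n+m]$. We call the result the *sieve penalized MLE*. Both versions search a finite but exponentially large set. Theorem 1 specifies $\delta$.

## 4. Theory

**Assumption 1.** For all $s,t\in I$, $h(s,t)\le\bar G|s-t|$.

**Assumption 2.** For some $\kappa\ge1$ and all $s,t\in I$,
$$\int\frac{f^2(r\mid s)}{f(r\mid t)}\,d\nu(r)-1\le\kappa h^2(s,t).$$

Assumption 2 holds when likelihood ratios are bounded, and for Gaussian ratings with fixed variance and bounded mean. Neither assumption requires identifiability or positive Fisher information.

The first lemma treats one unknown factor matrix. The second shows that two unknown matrices cost little more.

**Lemma 1.** Under Assumption 1, fix $\mathbf B\in\mathcal A^m$, $\Theta_0\in\mathcal M$, $\delta>0$, and $x\ge1$. There is a list of at most $\exp[3xn\{1+\mathcal E(\delta)\}]$ matrices $\tilde{\mathbf A}\in\mathcal G^n$ with the following property. If $\mathbf A\in\mathcal G^n$ and $h(\mathbf A\mathbf B',\Theta_0)\le x\delta$, then $h(\mathbf A\mathbf B',\tilde{\mathbf A}\mathbf B')\le2\delta$ for some $\tilde{\mathbf A}$ in the list.

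**Lemma 2.** Under Assumption 1, let $\tau^{-1/2}\le\delta\le1$, $x\ge1$, and $\Theta_0\in\mathcal M_0$. The set $\{\Theta\in\mathcal M_0:h(\Theta,\Theta_0)\le x\delta\}$ is covered by at most

$$\exp[T+18x(n+m)\{1+\mathcal E(\delta)\}]$$

balls of radius $7\delta$. Here $T=\min\{34\ell^2/\delta^2,\ C_0(n+m)\}$, and $C_0$ depends only on $K,L,\bar G$.

**Theorem 1.** Under Assumption 1, for every $\Theta\in\mathcal M$, the output of Algorithm 1 satisfies

$$P\{h(\hat\Theta,\Theta)\ge t\}\le3\exp(-|\Omega|t^2/2000)\qquad\text{for all }t\ge C\delta$$

in each of the following cases:

(a) $\delta=2\epsilon_*$, with $C$ depending only on $K,L,\bar G$;

(b) $\delta^2=4\epsilon_*^2+\ell/|\Omega|^{1/2}$, with $C$ an absolute constant.

If Assumption 2 also holds, the same is true of the sieve penalized MLE, with $C$ depending in addition on $\kappa$.

**Remark 1.** By (4), points at $d_\xi$-distance at least $3\tau^{-1/2}$ round to distinct points of $\mathcal G$. Hence $\mathcal E(3\tau^{-1/2})\le\ell$ and $\epsilon_*^2\le9\ell/\tau$. Since $|\Omega|^{1/2}\le n+m$, case (b) has $\delta^2\le37\ell/\tau$. For $\tau\ge2K$ this gives

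$$\delta^2\le C(L,\bar G)\,\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{n+m}.\tag{5}$$

In this range $|\Omega|/\sqrt{nmK}\ge\sqrt\tau$, so even the worst case (5) is at most of order (1). For fixed $K$, it is of smaller order when $|\log(n/m)|/\log\tau\to\infty$.

**Theorem 2.** Under Assumptions 1 and 2,

$$\mathcal R\ge c\min(\epsilon_*,\Delta)^2,$$

where $c>0$ depends only on $K,L,\bar G,\kappa$. There is $c_0(\kappa)>0$ such that $c$ depends only on $\kappa$ when $|\Omega|\le c_0nm$. For $n\ge m$ the bound holds even if the item factors are revealed. For $m\ge n$ it holds even if the user factors are revealed.

**Corollary 1.** Under Assumptions 1 and 2, for all $n$, $m$, and $|\Omega|\le nm$,

$$\mathcal R\asymp\min(\epsilon_*,\Delta)^2,$$

with constants depending only on $K,L,\bar G,\kappa$. They depend only on $\kappa$ if $|\Omega|\le\min\{c_0nm,(n+m)^2/\ell^2\}$.

Thus, in the worst case over the factors, knowing the smaller factor matrix improves the risk by at most a constant factor. The next result bounds $\mathcal E$ through a property of the scalar family.

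**Theorem 3.** Let $\eta>0$, $\alpha\ge1$, and let $q\ge1$ be an integer. Suppose that for each $t\in I$ there is a real polynomial $w_t$ of degree at most $q$ with

$$w_t(s)\le h^2(s,t)+\eta^2\le\alpha w_t(s)\qquad(s\in I).\tag{6}$$

Then, for an absolute constant $C$,

$$\mathcal E(2\sqrt\alpha\,\eta)\le CK\log\left\{\alpha\binom{K+q}{K}\right\}.$$

Call the family *analytic* if $h^2$ extends to a real analytic function near $I^2$. Call it *Gevrey* if $h^2$ extends smoothly near $I^2$, with derivatives of order $k$ bounded by $C^{k+1}(k!)^\sigma$ for some $C$ and $\sigma\ge1$. For example, an exponential family is analytic if its natural parameter is any analytic function of $\theta$ with values in the interior of the natural parameter space.

**Corollary 2.** Fix $K$, $L$, and a family satisfying Assumption 1 with $\Delta>0$. The following hold for all sufficiently large $\tau$, with constants independent of $n,m,|\Omega|$.

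(i) If the family is analytic, then $\mathcal R\asymp1/\tau$.

(ii) If the family is Gevrey, then $\mathcal R\lesssim(\log\log\tau)/\tau$.

(iii) In every case, $1/\tau\lesssim\mathcal R\lesssim(\log\tau)/\tau$.

Now let $K\ge2$ and $L\ge2$. Take ratings $\mathrm N(1+\varphi(\theta-1),1)$, where $\varphi(x)=0$ for $x\le0$.

(iv) If $\varphi(x)=e^{-1/x}$ for $x>0$, then $\mathcal R\asymp(\log\log\tau)/\tau$.

(v) If $\varphi(x)=x^\beta$ for $x>0$, with $\beta\ge1$, then $\mathcal R\asymp(\log\tau)/\tau$. For $\beta=1$ and $\tau\ge\max(K^2,2^{12})$, we have $\mathcal R\asymp K(\log\tau)/\tau$ with constants depending only on $L$.

**Remark 2.** For $\beta=1$ the mean rating is $\max(\theta,1)$. A floor on the mean therefore already makes (5) sharp. Taking $\beta$ large shows that no finite order of smoothness removes the logarithm.

**Remark 3.** Parts (iv) and (v) need $K\ge2$. Let $K=1$, and take Gaussian ratings with a nondecreasing Lipschitz mean $g$, so that $h(s,t)\asymp|g(s)-g(t)|$. Put the points in (2) in increasing order. For each $b$, the increments $g(z_{j+1}b)-g(z_jb)$ have a common sign. Hence $d_\xi^2(z_1,z_J)\gtrsim(J-1)\rho^2$, which bounds $J$. The risk is then $O(1/\tau)$.

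## 5. Discussion

Under Assumptions 1 and 2 and uniform sampling, the rating family enters the minimax rate through the function $\mathcal E$ and the diameter $\Delta$. For a fixed analytic family and fixed rank, loss of identifiability and zeros of the Fisher information affect only the constant. Flat stretches of the family can change the rate.

Three questions remain. We do not show that the penalized MLE over the full parameter space, or any efficient algorithm, attains $\epsilon_*$. Without Assumption 2, the upper bound holds but we do not prove it sharp for every family. Finally, our loss and design do not address cold-start prediction or nonignorable missingness.

## Supplementary Materials

### S.1. Two Standard Facts

*Sampling.* Let $\bar X$ be the average of $s$ independent copies of a variable $X\in[0,R]$ with mean $\mu$. For $t>0$,

$$\max\{P(\bar X>2\mu+t),\ P(\mu>2\bar X+t)\}\le e^{-st/(2R)}.\tag{7}$$

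This follows from Markov's inequality, since $Ee^{X/R}\le e^{2\mu/R}$ and $Ee^{-X/R}\le e^{-\mu/(2R)}$.

*Testing.* Suppose that hidden labels are independent and uniform on $J\ge2$ values. Suppose that changing any one label changes the law of the data by Kullback–Leibler divergence at most $(\log J)/8$. Then every guess of a given label is wrong with probability at least $1/5$. To see this, condition on the other labels, and apply Fano's inequality for $J\ge3$ and Pinsker's inequality for $J=2$.

If the $J$ values correspond to points at pairwise distance at least $\rho$, nearest-point decoding shows that any estimate of the point has expected squared error at least

$$\rho^2/20.\tag{8}$$

### S.2. Proof of Lemma 1

Let $d$ be the pseudometric of the empirical design of $\mathbf B$. Consider a set of $d$-diameter at most $4\rho$, where $\rho\ge\delta$. A maximal subset with pairwise distances at least $\rho$ satisfies (2). The set therefore splits into at most $e^{\mathcal E(\delta)}$ parts of diameter at most $2\rho$.

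Put $e_u^2(z)=m^{-1}\sum_ih^2(z'b_i,\theta_{0,ui})$. For an integer $j\ge0$, the set $\{z\in\mathcal G:e_u(z)\le2^j\delta\}$ has diameter at most $2^{j+1}\delta$. Splitting $j$ times gives at most $e^{j\mathcal E(\delta)}$ parts of diameter at most $2\delta$. Choose one point in each nonempty part.

Given $\mathbf A$, let $j_u\ge0$ be the least integer with $e_u(a_u)\le2^{j_u}\delta$. Then $4^{j_u}\le1+4e_u^2(a_u)/\delta^2$. By Jensen's inequality,

$$\sum_uj_u\le n\log_4(1+4x^2)\le2xn.$$

There are at most $2^{n+2xn}$ such vectors $(j_u)$. Each allows at most $e^{2xn\mathcal E(\delta)}$ combinations of chosen points. These combinations form the required list. ∎

### S.3. Proof of Lemma 2

Write $\Theta_0=\mathbf A^0(\mathbf B^0)'$ with factors in $\mathcal G$. For $\mathbf B\in\mathcal G^m$ and $y,z\in\mathcal G$, set

$$d_{\mathbf B}^2(y,z)=\frac1m\sum_ih^2(y'b_i,z'b_i),\qquad e_{\mathbf B}^2(y,z)=\frac1m\sum_ih^2(y'b_i,z'b_i^0).$$

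We partition $\mathcal G^m$ into at most $e^T$ classes such that any $\mathbf B,\tilde{\mathbf B}$ in the same class satisfy

$$d_{\mathbf B}^2\le4d_{\tilde{\mathbf B}}^2+3\delta^2,\qquad e_{\mathbf B}^2\le4e_{\tilde{\mathbf B}}^2+3\delta^2\qquad\text{on }\mathcal G^2.\tag{9}$$

We give one construction for each term in $T$. Both describe a configuration by a small sample, in the spirit of the exhaustive sampling of Arora et al. (1999).

*Step 1: the first partition.* Each quantity in (9) is the average, over the pairs $(b_i,b_i^0)$, of a function $\phi:\mathcal G^2\to[0,2]$. There are at most $2e^{2\ell}$ such functions.

Consider any collection of that many functions with values in $[0,R]$. Draw $s=\lceil8R\ell/\delta^2\rceil$ of the pairs independently and uniformly. By (7), the probability that some function violates one of the two bounds with $t=\delta^2$ is at most $4e^{2\ell}e^{-4\ell}<1$. So each $\mathbf B$ can be assigned a sequence in $(\mathcal G^2)^s$ with no violation.

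If two configurations are assigned the same sequence, each average for one is at most four times the corresponding average for the other, plus $3\delta^2$. Taking $R=2$ gives (9) with at most $e^{2\ell s}\le\exp(34\ell^2/\delta^2)$ classes.

*Step 2: the second partition.* Put $v=1/\ell$. Round both members of a pair to $\mathcal G(v/2)$, and let $\bar\phi$ be the formula for $\phi$ evaluated at the rounded pair. By (4) and Assumption 1, $|\phi^{1/2}-\bar\phi^{1/2}|\le v$. Split

$$\phi=\phi\,1\{\bar\phi^{1/2}\ge3v\}+\phi\,1\{\bar\phi^{1/2}<3v\}.$$

Where the first indicator equals one, $\phi/\bar\phi\in[4/9,16/9]$. Two configurations with the same counts of rounded pairs therefore have averages of the first term within a factor of four. The second term is at most $16v^2$, so the construction in Step 1 applies to it with $R=16v^2$.

Classify $\mathbf B$ by these counts and by its assigned sequence. Then (9) holds, and the logarithm of the number of classes is at most

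$$(1+8\bar GKL^2\ell)^{2K}\log(m+1)+2\ell+256/\delta^2.$$

We have $\delta^{-2}\le\tau\le n+m$ and $\ell\le C(K,L,\bar G)\log(n+m)$. The display is thus at most $C_0(n+m)$.

*Step 3: the cover.* Fix one representative in each class. Suppose that $h(\mathbf A\mathbf B',\Theta_0)\le x\delta$, with factors in $\mathcal G$, and let $\tilde{\mathbf B}$ represent $\mathbf B$. Averaging the second inequality in (9) over the pairs $(a_u,a_u^0)$ gives

$$h^2(\mathbf A\tilde{\mathbf B}',\Theta_0)\le4x^2\delta^2+3\delta^2\le9x^2\delta^2.$$

Apply Lemma 1 to $\tilde{\mathbf B}$. It gives a list of log-size at most $9xn\{1+\mathcal E(\delta)\}$ that contains some $\tilde{\mathbf A}$ with $h(\mathbf A\tilde{\mathbf B}',\tilde{\mathbf A}\tilde{\mathbf B}')\le2\delta$. The first inequality in (9) transfers this approximation back to $\mathbf B$:

$$h^2(\mathbf A\mathbf B',\tilde{\mathbf A}\mathbf B')\le19\delta^2\le25\delta^2.$$

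In particular, $h(\tilde{\mathbf A}\mathbf B',\Theta_0)\le6x\delta$.

Now apply Lemma 1 with users and items exchanged and $\tilde{\mathbf A}$ fixed. It gives a list of log-size at most $18xm\{1+\mathcal E(\delta)\}$ that contains some $\hat{\mathbf B}$ with $h(\tilde{\mathbf A}\mathbf B',\tilde{\mathbf A}\hat{\mathbf B}')\le2\delta$. Thus $\mathbf A\mathbf B'$ is within $7\delta$ of $\tilde{\mathbf A}\hat{\mathbf B}'$. Multiplying the numbers of choices of $\tilde{\mathbf B}$, $\tilde{\mathbf A}$, and $\hat{\mathbf B}$ proves the lemma. ∎

### S.4. Proof of Theorem 1

Since $h\le\sqrt2$, we may assume $\delta\le1$. Put $Z=|\Omega|\delta^2$. In both cases $\delta>\epsilon_*$, so

$$(n+m)\{1+\mathcal E(\delta)\}\le Z.$$

Moreover, $T\le C_0Z$ in case (a) and $T\le34Z$ in case (b).

By (4) and the maximality of $\mathcal N$, some $\Theta_0\in\mathcal N$ has $h(\Theta_0,\Theta)\le16\delta$. For an integer $x\ge1$, define the shell

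$$\mathcal N_x=\{\Theta_1\in\mathcal N:x\delta\le h(\Theta_1,\Theta_0)<(x+1)\delta\}.$$

A ball of radius $7\delta$ contains at most one point of $\mathcal N$. Lemma 2 therefore gives

$$|\mathcal N_x|\le e^{C_1xZ},\tag{10}$$

where $C_1$ has the dependence allowed for $C$.

*One test.* Let $g_0,g_1,g$ be the root densities of one triple under $\Theta_0,\Theta_1,\Theta$. Put

$$\psi=\frac{g_1-g_0}{g_1+g_0},\qquad H=\|g_1-g_0\|_2,\qquad \eta=\|g-g_0\|_2.$$

With $w=(g_1+g_0)/2$ and $v=(g_1-g_0)/2$, we have $\int wv=0$ and

$$\int\psi g_0^2=\int\psi(w-v)^2=-2\|v\|_2^2+\int\psi v^2\le-H^2/4.$$

Since $|\psi|\le1$ and $|\psi g_0|\le|g_1-g_0|$, it follows that

$$E\psi\le-H^2/4+2H\eta+\eta^2,\qquad E\psi^2\le(H+\eta)^2.$$

Let $\Theta_1\in\mathcal N_x$ with $x\ge320$. Then $\eta\le H/20$, so $E\psi\le-H^2/7$ and $E\psi^2\le1.11H^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $Ee^{\psi/16}\le e^{-H^2/250}$. Hence $\Theta_1$ challenges $\Theta_0$ with probability at most $e^{-x^2Z/250}$.

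*Algorithm 1.* Of any two sieve points, at least one challenges the other. Therefore

$$h(\hat\Theta,\Theta_0)\le\max\{W(\hat\Theta),W(\Theta_0)\}=W(\Theta_0).$$

Let $x_1=\lfloor t/\delta\rfloor-16$. For $C$ large enough, $x_1\ge\max\{320,\,500C_1,\,t/(2\delta)\}$. If $h(\hat\Theta,\Theta)\ge t$, then $\Theta_0$ has a challenger in a shell with $x\ge x_1$. By (10), the probability of this event is at most

$$\sum_{x\ge x_1}e^{C_1xZ-x^2Z/250}\le2e^{-x_1^2Z/500}\le2e^{-|\Omega|t^2/2000}.\tag{11}$$

*The sieve penalized MLE.* Let $\Lambda(\Theta_1)$ be the likelihood ratio of $\Theta_1$ to the truth, and put $Y=x_1^2Z/16$. Assumption 2 gives $E\Lambda(\Theta_0)^{-1}\le e^{256\kappa Z}$. Recall that $n+m\le Z$. After increasing $C$ according to $\kappa$, Markov's inequality gives

$$P\{\Lambda(\Theta_0)\le e^{n+m-Y}\}\le e^{-Y/2}\le e^{-|\Omega|t^2/128}.$$

Outside this event, the estimator has likelihood ratio at least $e^{-Y}$.

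For $\Theta_1\in\mathcal N_x$ with $x\ge x_1$, we have $h(\Theta_1,\Theta)\ge x\delta/2$, so $E\Lambda(\Theta_1)^{1/2}\le e^{-x^2Z/8}$. Hence

$$P\{\Lambda(\Theta_1)\ge e^{-Y}\}\le e^{Y/2-x^2Z/8}\le e^{-x^2Z/16}.$$

Summing as in (11) completes the proof. ∎

### S.5. Proofs of Theorem 2 and Corollary 1

By symmetry, assume $n\ge m$. Then $|\Omega|/n\le2\tau$. The item factors are fixed in each prior below, so revealing them does not affect the bounds.

*Step 1: a two-point bound.* Set every $b_i=2L\mathbf1_K$, so that $z'b_i$ ranges over $I$ as $z$ ranges over $\mathcal A$. By continuity, there are two user factors at distance $\rho_0=\min\{\Delta,(8\tau)^{-1/2}\}$. Give each user one of them, independently and uniformly.

Changing one user's factor changes the law of the data by squared Hellinger distance at most $2\tau\rho_0^2\le1/4$. The total variation distance is then at most $1/2$, and each label is misclassified with probability at least $1/4$. Thus, under Assumption 1 alone,

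$$\mathcal R\ge\tfrac1{16}\min\{\Delta^2,1/(8\tau)\}.\tag{12}$$

*Step 2: a packing.* Put $\epsilon=\min(\epsilon_*/2,\Delta)$, $\lambda=\tau\epsilon^2$, and $c_1=1/(1056\kappa)$. We treat the two claims about $c$ together.

- For general $|\Omega|$, set $v^2=c_1/32$, $R=4v^2$, and $\lambda_0=4+2\log|\mathcal G(v)|$.
- For $|\Omega|\le c_0nm$, where $c_0=c_1/16$, set $R=2$ and $\lambda_0=4$.

Since $\tau/m\le|\Omega|/(nm)$, both choices give $R\tau/m\le c_1/8$.

If $\lambda\le\lambda_0$, then (12) proves the theorem, so assume $\lambda>\lambda_0$. Because $\epsilon<\epsilon_*$, there is a set of more than $e^{\lambda-1}$ points satisfying (2) for some design $\xi$ and some radius at least $\epsilon$. Put $J=\lceil e^{\lambda/2}\rceil$, so that $\lambda/2\le\log J\le\lambda/2+1\le\lambda-1$.

We can select $J$ of these points with $h^2(z_j'b,z_k'b)\le R$ for all $j,k$ and all $b\in\mathcal A$. This is automatic when $R=2$. In the general case, the choice of $\lambda_0$ and the pigeonhole principle give $J$ points that round to the same point of $\mathcal G(v)$, and (4) applies.

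*Step 3: the item factors.* Mixing $\xi$ with a point mass at zero multiplies all distances by a common factor. We may thus assume that (2) holds with $\rho^2=c_1\epsilon^2$. Draw $b_1,\dots,b_m$ independently from this design. By (7) with $t=\rho^2/2$,

$$\frac{\rho^2}4\le\frac1m\sum_ih^2(z_j'b_i,z_k'b_i)\le33\rho^2\qquad(j\ne k),\tag{13}$$

except with probability less than

$$J^2e^{-m\rho^2/(4R)}\le\exp\{2\lambda-c_1\lambda m/(4R\tau)\}\le1.$$

Fix item factors satisfying (13).

*Step 4: testing.* Give the users independent uniform factors from $z_1,\dots,z_J$. The Kullback–Leibler divergence is at most the chi-square divergence. By Assumption 2, changing one user's factor therefore costs at most

$$2\tau\kappa\cdot33\rho^2=\lambda/16\le(\log J)/8.$$

Applying (8) and (13) to each row gives $\mathcal R\ge\rho^2/80$. This proves Theorem 2.

For Corollary 1, integrate the tail bound in Theorem 1 and use $1/|\Omega|\le\delta^2$. This gives $\mathcal R\lesssim\delta^2$. Also $\mathcal R\le\Delta^2$. Case (a) and Theorem 2 yield the first claim. If $|\Omega|\le(n+m)^2/\ell^2$, then $\ell/|\Omega|^{1/2}\le1/\tau\le\epsilon_*^2$, and case (b) yields the second. ∎

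### S.6. Proof of Theorem 3

The proof combines a local envelope, as in Giné and Koltchinskii (2006) and Langberg and Schulman (2010), with the random extraction argument of Dudley (1978). Let $z_1,\dots,z_J$ satisfy (2), with $J\ge2$ and $\rho\ge2\sqrt\alpha\,\eta$. Put $V=\binom{K+q}K$.

*Step 1: an envelope.* For $b$ in the support of $\xi$, define

$$F_j(b)=w_{z_1'b}(z_j'b),\qquad F(b)=\max_jF_j(b).$$

By (6), $F_j>0$ and $\int F_j\,d\xi\le17\rho^2$. Expanding in monomials of $z_j$ shows that the functions $F_j$ span a space of dimension at most $V$.

Among the $F_j$, choose a basis of this space whose determinant, in fixed coordinates, has the largest absolute value. By Cramer's rule, every $F_j$ has coefficients in $[-1,1]$ in that basis. So $F$ is at most the sum of the basis functions, and

$$\int F\,d\xi\le17V\rho^2.\tag{14}$$

*Step 2: quantization.* Fix $b$. The set $S_b=\{s\in I:w_{z_1'b}(s)\le F(b)\}$ contains every $z_j'b$. It is a union of at most $q+1$ closed intervals. By (6) and the triangle inequality,

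$$h^2(s,t)+\eta^2\le4\alpha F(b)\qquad(s,t\in S_b).\tag{15}$$

Let $U$ be one of these intervals, of positive length, and let $t\in U$. Then $0<w_t\le4\alpha F(b)$ on $U$, and $w_t(t)\le\eta^2$. Markov's polynomial inequality states that $\max_U|w'|\le2q^2|U|^{-1}\max_U|w|$ for every polynomial $w$ of degree at most $q$.

Cut each interval into $k=\lceil544\alpha^2q^2V\rceil$ equal closed pieces. If $s$ and $t$ lie in a common piece, then

$$h^2(s,t)\le\alpha w_t(s)\le\alpha\eta^2+8\alpha^2q^2F(b)/k.\tag{16}$$

This also holds for a one-point interval. By (14), the right side of (16) has $\xi$-integral at most $\rho^2/2$.

*Step 3: counting.* Say that $b$ *separates* $z_j$ and $z_{j'}$ if no piece contains both $z_j'b$ and $z_{j'}'b$. For $j\ne j'$, (2), (15), and (16) give

$$\rho^2/2\le4\alpha\int F(b)\,1\{b\text{ separates }z_j,z_{j'}\}\,d\xi(b).$$

A draw from the probability measure proportional to $F\,d\xi$ thus separates a given pair with probability at least $1/(136\alpha V)$. By a union bound, some $\lceil272\alpha V\log J\rceil$ points $b$ separate all pairs.

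Consider the affine functions $z\mapsto z'b-e$, where $b$ is one of these points and $e$ is an endpoint of one of its pieces. Since $q+1\le V$, their number $D$ is at most $C\alpha^3V^5\log J$. The points $z_j$ have distinct sign vectors in $\{-,0,+\}^D$.

Any $D$ affine functions on $\mathbb R^K$ produce at most $(2D+1)^K$ sign vectors. This follows by induction, since a new hyperplane adds at most twice the number of sign vectors occurring on it. Therefore $y=(\log J)/K$ satisfies

$$y\le\log(C\alpha^3V^5K)+\log y.$$

Using $\log y\le y/2$, $K\le V$, and $V\ge2$, we obtain $y\le C\log(\alpha V)$. ∎

### S.7. Proof of Corollary 2

Part (iii) follows from Theorem 1(b), (5), and (12).

*Part (i).* Fix $t_0\in I$. Since $\Delta>0$, the analytic function $h^2(\cdot,t_0)$ is not identically zero on $I$. It has finitely many zeros $s_1,\dots,s_k$ there, with orders $m_1,\dots,m_k$.

The Weierstrass preparation theorem (Krantz and Parks 2002) gives a factorization $h^2=U_jW_j$ near $(s_j,t_0)$. Here $U_j$ is analytic and nonzero. The factor $W_j$ is a monic real polynomial in $s$ with coefficients analytic in $t$, and $W_j(s,t_0)=(s-s_j)^{m_j}$.

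Let $N_0\subset I$ be a sufficiently small closed interval that is a neighborhood of $t_0$ in $I$. Then $h^2/\prod_jW_j$ extends to a continuous function without zeros on $I\times N_0$. It has constant sign and is bounded away from zero and infinity. Finitely many such intervals cover $I$.

Hence there are fixed $q$ and $\alpha$, and polynomials $\tilde w_t$ of degree at most $q$, with $\tilde w_t\le h^2(\cdot,t)\le\alpha\tilde w_t$ on $I$. Then $w_t=\tilde w_t+\eta^2$ satisfies (6) for every $\eta>0$. By Theorem 3, $\mathcal E$ is bounded. Now apply (3), Theorem 1(a), and (12).

*Part (ii).* Gevrey classes are closed under composition with analytic maps. A periodic Gevrey function of order $\sigma$ has Fourier coefficients $O(\exp(-c|k|^{1/\sigma}))$ (Rodino 1993). Apply these facts to $h^2(4KL^2\cos x,\,4KL^2\cos y)$, and truncate its cosine series.

For small $\eta$, this gives a polynomial $P$ of degree $q\le C\log^\sigma(1/\eta)$ in each variable with $|P-h^2|\le\eta^2/4$ on $I^2$. Then $w_t=P(\cdot,t)+3\eta^2/4$ satisfies (6) with $\alpha=2$. Taking $\eta=\tau^{-1/2}/3$ in Theorem 3 gives $\mathcal E(\tau^{-1/2})\lesssim\log\log\tau$. The claim follows from (3) and Theorem 1(a).

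*Parts (iv) and (v).* Two unit-variance Gaussian laws whose means differ by $v$ have Kullback–Leibler divergence $v^2/2$. Their squared Hellinger distance is $2-2e^{-v^2/8}$, which is at most $v^2/4$, and at least $v^2/8$ when $|v|\le1$.

Both families therefore satisfy Assumption 1, with $\bar G=1/2$ when $\beta=1$. The function $e^{-1/x}1\{x>0\}$ is Gevrey of order two. The upper bounds follow from (ii), (iii), and (5).

For the lower bounds we embed a clustering problem, so that the logarithm arises as in Gao et al. (2016). Assume $n\ge m$, and put $K_1=\lfloor K/2\rfloor$ and $\tau_1=\tau/K_1$. Suppose that an integer $J$ satisfies

$$2\le J\le\tau_1,\qquad v^2:=\frac{J\log J}{32\tau_1}\le\varphi^2(J^{-2}).\tag{17}$$

Then $v\le1$, and $\varphi(x)=v$ for some $x\in(0,J^{-2}]$. Let $\omega_j=(\cos(2\pi j/J),\sin(2\pi j/J))'$ for $j=1,\dots,J$. Since $\cos(2\pi/J)\le1-8/J^2$, we have $(1+x)\omega_j'\omega_k\le1$ for $j\ne k$.

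Since $K_1J\le\tau\le m$, we can divide the items into $K_1J$ blocks with sizes between $m/(2K_1J)$ and $2m/(K_1J)$. An item in block $(k,j)$ has $\omega_j$ in its $k$th pair of coordinates and zeros elsewhere.

For each user and each $k\le K_1$, draw an independent uniform label $j$, and place $(1+x)\omega_j$ in the user's $k$th pair of coordinates. Set any remaining coordinate to zero. All coordinates are at most $2\le L$ in absolute value. The user's mean rating is $1+v$ on block $(k,j)$ and $1$ on the other blocks with first index $k$.

Changing one label changes the mean by $v$ on a fraction of one row that lies between $1/(K_1J)$ and $4/(K_1J)$. The resulting divergence is at most $4\tau_1v^2/J=(\log J)/8$. The squared row distance is at least $v^2/(8K_1J)$. Different values of $k$ involve disjoint sets of items, so (8) gives

$$\mathcal R\ge\frac{K_1}{20}\cdot\frac{v^2}{8K_1J}=\frac{K_1\log J}{5120\,\tau}.$$

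For large $\tau_1$, condition (17) holds with $J=\lfloor\tfrac12\sqrt{\log\tau_1}\rfloor$ in (iv) and with $J=\lfloor\tau_1^{1/(4\beta+2)}\rfloor$ in (v). Finally, if $\beta=1$ and $\tau\ge\max(K^2,2^{12})$, then $\tau_1\ge\sqrt\tau\ge64$. So $J\ge2$ and $\log J\ge c\log\tau$ for an absolute constant $c>0$. ∎

## References

Arora, S., Karger, D., and Karpinski, M. (1999), "Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems," *Journal of Computer and System Sciences*, 58, 193–210.

Baraud, Y., and Birgé, L. (2018), "Rho-Estimators Revisited: General Theory and Applications," *The Annals of Statistics*, 46, 3767–3804.

Bi, X., Qu, A., Wang, J., and Shen, X. (2017), "A Group-Specific Recommender System," *Journal of the American Statistical Association*, 112, 1344–1353.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273–325.

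Chen, Y., and Li, X. (2022), "Determining the Number of Factors in High-Dimensional Generalized Latent Factor Models," *Biometrika*, 109, 769–782.

Dudley, R. M. (1978), "Central Limit Theorems for Empirical Measures," *The Annals of Probability*, 6, 899–929.

Gao, C., Lu, Y., Ma, Z., and Zhou, H. H. (2016), "Optimal Estimation and Completion of Matrices with Biclustering Structures," *Journal of Machine Learning Research*, 17(161), 1–29.

Giné, E., and Koltchinskii, V. (2006), "Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes," *The Annals of Probability*, 34, 1143–1216.

Huang, C., and Gu, Y. (2026), "From Good Starts to Optimal Inference: Generalized Latent Factor Models with Missing Data," arXiv:2609.11740.

Krantz, S. G., and Parks, H. R. (2002), *A Primer of Real Analytic Functions* (2nd ed.), Boston: Birkhäuser.

Langberg, M., and Schulman, L. J. (2010), "Universal ε-Approximators for Integrals," in *Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms*, pp. 598–607.

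Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38–53.

Liu, D., and Weng, H. (2024), "Sharp Bounds for Multiple Models in Matrix Completion," arXiv:2411.13199.

Rodino, L. (1993), *Linear Partial Differential Operators in Gevrey Spaces*, Singapore: World Scientific.

Soni, A., Jain, S., Haupt, J., and Gonella, S. (2016), "Noisy Matrix Completion Under Sparse Factor Models," *IEEE Transactions on Information Theory*, 62, 3636–3661.

Xu, J. (2018), "Rates of Convergence of Spectral Methods for Graphon Estimation," in *Proceedings of the 35th International Conference on Machine Learning*.

Yang, Y., and Barron, A. (1999), "Information-Theoretic Determination of Minimax Rates of Convergence," *The Annals of Statistics*, 27, 1564–1599.

Zhivotovskiy, N., and Hanneke, S. (2018), "Localization of VC Classes: Beyond Local Rademacher Complexities," *Theoretical Computer Science*, 742, 27–49.

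Zhu, Y., Shen, X., and Ye, C. (2016), "Personalized Prediction and Sparsity Pursuit in Latent Factor Models," *Journal of the American Statistical Association*, 111, 241–252.
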